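# Online Value Iteration with the Exact Optimal Learning Cost for Delay-Optimal OFDMA Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study online learning of the delay-optimal power and subcarrier allocation in an OFDMA downlink with an unknown fading law. Lau and Cui proved almost sure convergence of an online value iteration for this problem, assuming bounded noise and an accessibility condition, and gave no rate. We propose a modified iteration for finite state spaces and arbitrary action sets. It converges almost surely whenever the Bellman equation has a solution. Under accessibility, its Bellman residual after $t$ slots equals an i.i.d. sample mean up to $o(t^{-1/2})$, even if the Bellman operator is not differentiable. If the operator is twice continuously differentiable near the solution and the optimal chain has one recurrent class, the excess cost over $n$ slots is $(C^*+o(1))\log n$ with an explicit $C^*$. We prove that no causal scheduler has a smaller coefficient in the local minimax sense. For OFDMA with Poisson arrivals and Rayleigh fading, we verify these conditions and show that $0<C^*<\infty$.

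## I. INTRODUCTION

Delay-optimal allocation depends on both the channel state information (CSI) and the queue state information (QSI), and leads to an average cost Markov Decision Problem (MDP). Theorem 1 of Lau and Cui [1] states that an online value iteration converges almost surely to a solution of its Bellman equation. Related convergence theorems are known for relative value iteration Q-learning [2], [3] and for stochastic iterations of nonexpansive maps [4]. For finite action sets and a simulator, recent work gives a mean-square residual of order $1/t$ with an instance-dependent constant [5], an $\widetilde O(t^{-1/2})$ residual by anchoring [6], and order-optimal sample complexity at high accuracy [7]. For systems driven by observed exogenous inputs, [8] proves square-root regret for greedy learning, and [9] studies minimax rates for the loss of a learned policy. Exact coefficients of logarithmic regret are known for linear regulation [10], [11] and for finite MDPs that require exploration [12].

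These results leave three issues for the problem of [1].

- **Conditions for Convergence.** The iteration of [1] is updated only after every joint queue state has been visited. Its analysis assumes accessibility, and also boundedness of a noise term that depends on the iterates.
- **Exact Speed of Convergence.** Power is a continuous action and subcarrier assignment is a discrete one. The Bellman operator therefore need be neither piecewise affine, as in [5], [7], nor differentiable, as in the classical theory of averaging [13].
- **The Cost of Learning.** Delay and power are spent while the scheduler learns. To our knowledge, the least possible excess cost has not been determined for this class of problems.

In this paper, one algorithm resolves the first two issues (Theorem 1) and, for smooth models, the third (Theorems 2 and 3). The main contributions are the exact expansion in Theorem 1(c) and the optimal coefficient $C^*$ with its converse.

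Several ingredients come from earlier work. One observed input is used to update many states in [14], [15]. Anchoring with recursive differences comes from [6], and restarted anchoring appears in [7]. Our correction between periods is a batch form of the ROOT recursion [16], [17], for which exact asymptotic covariances are known in smooth strongly convex optimization. The converse uses the van Trees method [18], and Theorem 4(b) adapts a stability argument of [19].

## II. SYSTEM MODELS

In this section, we describe the OFDMA system and a general model that contains it.

### A. OFDMA Physical Layer and Queue Model

A base station serves $K$ users over $N_F$ subcarriers. Let $H_{i,l}\ne0$ be the fading coefficient of user $i$ on subcarrier $l$. The action is the array $w$ of received signal-to-noise ratios $w_{i,l}\ge0$, with at most one positive entry per subcarrier. User $i$ obtains the rate $R_i=\sum_l\log(1+w_{i,l})$. With delay weights $c_i>0$ and a power price $\gamma>0$, one slot costs
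$$g=\sum_i c_iQ_i+\sum_{i,l}z_{i,l}w_{i,l},\qquad z_{i,l}=\gamma/|H_{i,l}|^2.\tag{1}$$
The queues evolve as
$$Q_i(t+1)=\min\{(Q_i(t)-\sigma_i(t))^++A_i(t),\,N_Q\}.\tag{2}$$
The arrivals $A$ and offered services $\sigma$ are nonnegative integer vectors whose joint law is a known function of $w$. There are $I=(N_Q+1)^K$ queue states.

### B. General Dynamics and Control Policy

Let the state $x(t)$ take $I\ge2$ values. In slot $t$, the scheduler observes $x(t)$ and an input $\xi(t)$, and chooses an action $a$. It pays $g(x,\xi,a)\ge0$, and the next state is drawn from the probability row vector $p(x,\xi,a)$. We write $g(t)$ and $p(t)$ for their values in slot $t$. A *causal scheduler* may use all observations so far and an independent random seed.

*Assumption 1:* The inputs are i.i.d. with an unknown law $\nu$. The functions $g$ and $p$ are known and measurable.

For a potential $V\in\mathbb R^I$, define
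$$F_x(V,\xi)=\min_a\{g(x,\xi,a)+p(x,\xi,a)V\},\qquad T(V)=\mathbb E\,F(V,\xi).\tag{3}$$

*Assumption 2:* The minimum is attained by a *greedy* rule $a_V(x,\xi)$, measurable in $(V,\xi)$. Also, $\min_a g(x,\xi,a)\le\bar c$ for a constant $\bar c$.

The formulation of [1] has $x=Q$ and $\xi=H$, and its policy improvement step also uses $g$ and $p$. Arrivals that are independent of service and have an unknown law can be included by taking $x$ to be the backlog after service and $\xi=(A,H)$.

## III. MARKOV DECISION PROBLEM FORMULATION

### A. Reduced State Bellman Equation

*Assumption 3:* There are $\theta\in\mathbb R$ and $V^*\in\mathbb R^I$ such that
$$\theta\mathbf 1+V^*=T(V^*).\tag{4}$$

This assumption is necessary for the conclusion of [1, Theorem 1]. Put
$$G(t)=g(t)+p(t)V^*-F_{x(t)}(V^*,\xi(t))\ge0 .$$
By (4), the *regret* of any causal scheduler satisfies
$$\mathrm{Reg}_n(\nu):=\mathbb E\sum_{t\le n}g(t)-n\theta=\sum_{t\le n}\mathbb E\,G(t)+\mathbb E[V^*(x(1))-V^*(x(n+1))].\tag{5}$$
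Hence $\theta$ is the optimal average cost, and the greedy policy of any solution of (4) is optimal.

We identify potentials that differ by a multiple of $\mathbf 1$. The resulting space $\mathcal X$ has the norm $\|v\|=\max_xv(x)-\min_xv(x)$. When coordinates are needed, we set $v(x_0)=0$ at a reference state $x_0$. The maps $F(\cdot,\xi)$ and $T$, and all stochastic matrices, are nonexpansive on $\mathcal X$. Each $T_x$ is concave on $\mathbb R^I$. If $P^V$ is the transition matrix of the policy $a_V$, then componentwise
$$T(W)\le T(V)+P^V(W-V).\tag{6}$$

### B. Conditions on the Model

*Definition 1 (Accessibility):* The model is *accessible* if there are $m$, $\delta>0$ and $x_0$ with the following property. For all transition matrices $P_1,\dots,P_m$ of stationary policies, every entry in column $x_0$ of $\prod_j\frac12(\mathrm{Id}+P_j)$ is at least $\delta$.

Condition (17) of [1], read with one $m$ and one $\delta$ for all policy sequences, implies accessibility. Indeed, $\mathrm{Id}+P\ge(1-\epsilon)\mathrm{Id}+\epsilon P$ entrywise for $\epsilon\in[0,1]$.

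*Definition 2 (Regularity):* The model is *regular* if there are $b>0$ and a stochastic matrix $P$ with one recurrent class such that
$$0\le T_x(V^*)+P_xv-T_x(V^*+v)\le b\|v\|^2\qquad\text{for all }x,v.\tag{7}$$
A regular model is *of second order* if the middle expression is $\frac12v^\top M_xv+o(\|v\|^2)$ for symmetric matrices $M_x$. It is *smooth* if, moreover, $T$ is $C^2$ near $V^*$.

Regularity imposes no recurrence condition on suboptimal policies and allows $P$ to be periodic. The middle expression in (7) never exceeds $\|v\|$, so the upper bound need only be checked for small $v$.

*Lemma 1 (Error Bound):* An accessible model satisfies Assumption 3. If the model is accessible or regular, there are $r,\kappa>0$ such that
$$\min\{\|V-V^*\|,r\}\le\kappa\|T(V)-V\|\qquad\text{for all }V.\tag{8}$$

*Proof:* See Appendix A. ∎

Related error bounds for finite action sets appear in [5], [7].

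## IV. GENERAL SOLUTION TO THE LEARNING PROBLEM

In this section, we give the algorithm, establish its convergence, and determine its regret.

### A. Anchored Online Value Iteration

Time is divided into periods of deterministic length. Period $k$ has $J_k$ frames of $m_k$ slots each. With $L=\lceil\log 2I\rceil$, set
$$J_k=2\big\lceil2^{k^{4/5}}\big\rceil,\quad m_k=Lk^3J_k,\quad N_k=m_kJ_k,\quad t_k=\sum_{l\le k}N_l,\quad\eta_k=\frac2{J_k},\quad\epsilon_k=\frac{N_k}{t_k}.\tag{9}$$
Let $\widehat F_{k,j}(V)$ be the average of $F(V,\xi(t))$ over frame $j$ of period $k$, and let $\widehat F_k(V)$ be its average over the whole period. The algorithm keeps a potential $V_k$ and an estimate $D_k$ of $T(V_k)$, both in $\mathcal X$.

---

**Algorithm 1: Anchored Online Value Iteration**

· Step 1 (**Initialization**): Choose any $V_1$. Set $D_1=V_1$ and $k=1$.

· Step 2 (**Allocation**): Use the greedy policy $a_{V_k}$ throughout period $k$.

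· Step 3 (**Potential Estimation**): Set $U_0=V_k$ and $W_0=D_k$. In frame $j=1,\dots,J_k$, compute
$$U_j=\eta_kV_k+(1-\eta_k)W_{j-1},\qquad W_j=W_{j-1}+\widehat F_{k,j}(U_j)-\widehat F_{k,j}(U_{j-1}).\tag{10}$$

· Step 4 (**Update**): At the end of the period, set
$$V_{k+1}=U_{J_k},\qquad D_{k+1}=W_{J_k}+\epsilon_k\big(\widehat F_k(V_k)-D_k\big).\tag{11}$$
Increase $k$ and return to Step 2.

---

The algorithm stores $O(I)$ numbers and no past inputs. Its schedule depends only on $I$.

### B. Convergence Analysis

Let $Z(t)=F(V^*,\xi(t))-T(V^*)$ and $\bar Z_k=t_k^{-1}\sum_{t\le t_k}Z(t)$. The vectors $Z(t)$ are i.i.d., bounded and centered.

*Theorem 1 (Convergence of Online Value Iteration):* Let Assumptions 1–3 hold.

(a) Almost surely, $V_k$ converges to a solution of (4), and $n^{-1}\sum_{t\le n}g(t)\to\theta$.

(b) Let $B=\bar c+\|V^*\|+\|V_1\|$. There is an absolute constant $C$ such that, for every slot $t$ of period $k$,
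$$\big(\mathbb E\|T(V_k)-V_k\|^2\big)^{1/2}\le CB\sqrt{\frac{\log 2I}{t}}\,\log^2(2t).\tag{12}$$

(c) If the model is accessible or regular, then $\mathbb E\|V_{k+1}-V^*\|^2=O(1/t_k)$ and, in $\mathcal X$,
$$V_{k+1}-T(V_{k+1})=\bar Z_k+o(t_k^{-1/2}).\tag{13}$$
If it is regular, then also
$$V_{k+1}-V^*=(\mathrm{Id}-P)^{-1}\bar Z_k+o(t_k^{-1/2}),\tag{14}$$
with the inverse taken on $\mathcal X$. Both expansions hold almost surely and in every $L^p$, $p<\infty$.

*Proof:* See Appendix B. ∎

*Remark 1 (Exact Rate):* Expansion (13) needs no differentiability, so it covers discrete fading and ties between users. It shows that $\sqrt{t_k}\,(V_{k+1}-T(V_{k+1}))$ converges in law to $\mathcal N(0,\mathrm{Cov}\,Z)$. Since $t_{k+1}/t_k\to1$, Strassen's law of the iterated logarithm also gives
$$\limsup_k\sqrt{\frac{t_k}{2\log\log t_k}}\,\|T(V_{k+1})-V_{k+1}\|=\max_{x,y}\sqrt{\mathrm{Var}(Z_x-Z_y)}\quad\text{a.s.}$$
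The exponent in (12) is that of [6] and is not claimed as new. We use (12) as a preliminary estimate.

### C. Regret Analysis

For a model of second order, let $\pi$ be the stationary law of $P$, and define
$$\Sigma=\mathrm{Cov}\big((\mathrm{Id}-P)^{-1}Z\big),\qquad C^*=\frac12\sum_x\pi_x\,\mathrm{tr}(M_x\Sigma).\tag{15}$$
Let $\mathcal P_\delta$ be the set of input laws $\nu'$ with $\mathrm e^{-\delta}\le d\nu'/d\nu\le\mathrm e^{\delta}$. Regret under $\nu'$ is measured against the optimal cost for $\nu'$.

*Theorem 2 (Logarithmic Regret):* Under Assumptions 1–3, Algorithm 1 has the following properties.

(a) If the model is regular, then $\mathrm{Reg}_n(\nu)=O(\log n)$.

(b) If it is of second order, then $\mathrm{Reg}_n(\nu)/\log n\to C^*$.

(c) If it is smooth, then (4) is solvable throughout $\mathcal P_\delta$ for small $\delta$, and
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\nu'\in\mathcal P_\delta}\frac{\mathrm{Reg}_n(\nu')}{\log n}=C^*.$$

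*Proof:* See Appendix C. ∎

*Theorem 3 (Converse):* Under Assumptions 1–3, suppose the model is smooth. For every sufficiently small $\delta>0$,
$$\liminf_{n\to\infty}\ \inf_{\text{causal schedulers}}\ \sup_{\nu'\in\mathcal P_\delta}\frac{\mathrm{Reg}_n(\nu')}{\log n}\ge C^*.$$
The scheduler may know $\nu$, $\delta$ and $n$, and may use unlimited memory and computation.

*Proof:* See Appendix D. ∎

The hypothesis of Theorem 2(b) is generic under accessibility alone.

*Corollary 1 (Generic Holding Costs):* Add a holding cost $c(x)\ge0$ to an accessible model. For Lebesgue-almost every vector $c$, the resulting model is of second order.

*Proof:* Let $T$ be the original operator. By Alexandrov's theorem, all the concave functions $T_x$ have second-order expansions outside a null set $\mathcal Z\subset\mathcal X$. The solution for the cost $c$ exists by Lemma 1 and satisfies $c=V^*-T(V^*)$ in $\mathcal X$. The Lipschitz map $\mathrm{Id}-T$ sends $\mathcal Z$ to a null set. For $c$ outside that set, the expansions hold at $V^*$. By (6) the derivative is $P^{V^*}$, which has one recurrent class by accessibility. ∎

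## V. APPLICATION TO OFDMA SYSTEMS

We now verify the hypotheses for the system (1)–(2), with $x=Q$ and $\xi=H$.

*Assumption 4:* There is a peak constraint $w_{i,l}\le\bar w$. The law of $(A,\sigma)$ is Lipschitz in $w$ in total variation. For each $i$, $\Pr[A_i\ge1,\ \sigma=0]$ has a positive lower bound independent of $w$.

The *birth-death model* is the kernel used in [1, Section V] for Poisson arrivals of rate $\lambda_i>0$ and exponential packets of mean size $\bar N_i$. At most one event occurs in a slot of length $\tau$. It is an arrival for user $i$ with probability $\lambda_i\tau$, or an offered service for user $i$ with probability $\tau R_i/\bar N_i$. We impose the peak constraint and take $\tau$ small enough that these probabilities sum to at most one. Assumption 4 then holds, and the greedy rule is the multi-level water-filling of [1], capped at $\bar w$.

*Theorem 4 (Learning Cost of the OFDMA System):* Let Assumptions 1 and 4 hold.

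(a) For every fading law, Assumption 2 holds and the model is accessible. The potential $V^*$ is strictly increasing in each queue length.

(b) If each $z_{i,l}$ has a uniformly bounded conditional density given the other entries of $z$, the model is regular.

(c) The birth-death model with independent Rayleigh fading coefficients is smooth, and $0<C^*<\infty$.

*Proof:* See Appendix E. ∎

Thus Algorithm 1 has logarithmic regret in case (b), although the per-slot problem may be nonconvex. In case (c), its regret is asymptotic to $C^*\log n$, and this coefficient is optimal.

## VI. DISCUSSIONS

Our theorems concern a modified algorithm, and some modification is needed. In the birth-death model with $K\ge2$, the zero potential prescribes zero power. No queue then decreases, so the iteration of [1] never visits all states and never makes an update. From any starting point, it needs at least $I$ slots per update. In (12), the explicit dependence on $I$ is only through $\log I=K\log(N_Q+1)$.

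The price is computation. Algorithm 1 evaluates (3) at $O(I)$ states per slot, whereas [1] evaluates it at one. One may instead use every $I$-th input and spread the work over the intervening slots, which takes $O(1)$ evaluations per slot. The iterates have the same law and the periods are $I$ times longer. Theorem 1, with the rates expressed in the number of inputs used, and Theorem 2(a) then hold by the same proofs. The optimal coefficient is lost.

The converse treats the fading law as unrestricted near $\nu$. A scheduler that knows a parametric form for this law may do better. We also do not bound how large $n$ must be before the logarithmic term dominates.

## VII. SUMMARY

We gave an online value iteration that converges whenever the Bellman equation is solvable, and found its exact first-order error under accessibility. For smooth models, it attains the smallest local minimax regret $C^*\log n$ available to any causal scheduler. This includes the OFDMA system with Poisson arrivals and Rayleigh fading.

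## APPENDIX A: PROOF OF LEMMA 1

Let $\bar T=\frac12(\mathrm{Id}+T)$. By nonexpansiveness,
$$\|\bar T^m(V)-V\|\le\tfrac m2\|T(V)-V\|.\tag{16}$$

Suppose the model is accessible. By (6), $\bar T^m(V)-\bar T^m(W)$ lies componentwise between $\Pi_1(V-W)$ and $\Pi_2(V-W)$, for two products $\Pi_1,\Pi_2$ as in Definition 1. Both put mass at least $\delta$ on $x_0$ in every row. Hence $\bar T^m$ contracts $\mathcal X$ by the factor $1-\delta$. Its unique fixed point is fixed by $\bar T$, so it solves (4). By (16), $\delta\|V-V^*\|\le\frac m2\|T(V)-V\|$.

Suppose the model is regular. The eigenvalue $1$ of $P$ is simple, so $\bar P=\frac12(\mathrm{Id}+P)$ has spectral radius below one on $\mathcal X$. Choose $m$ with $\|\bar P^m\|<1/4$, and put $r=1/(2mb)$. Iterating (7) gives
$$\|\bar T^m(V^*+v)-V^*-\bar P^mv\|\le mb\|v\|^2/2 .$$
Thus $\bar T^m$ at least halves any distance to $V^*$ that is at most $r$.

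Given $V$, let $d=\|V-V^*\|$. Take $W$ on the segment from $V^*$ to $V$ at distance $\min\{d,r\}$ from $V^*$. Then
$$\|\bar T^m(V)-V^*\|\le\|V-W\|+\tfrac12\min\{d,r\}=d-\tfrac12\min\{d,r\}.$$
Together with (16), this gives (8) with $\kappa=m$.

## APPENDIX B: PROOF OF THEOREM 1

Fix $p\ge2$ and write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, with the usual meaning for scalars. In Steps 1–4, $C$ depends only on $p$.

*Step 1: Two tools.* Let $|\cdot|_q$ be the $\ell_q$ norm. For martingale differences $X_i$ and $2\le p\le q$, Proposition 4.3 of [20], applied to diagonal matrices, gives
$$\Big(\mathbb E\Big|\sum_iX_i\Big|_q^p\Big)^{2/p}\le(q-1)\sum_i\big(\mathbb E|X_i|_q^p\big)^{2/p}.$$
For $q=pL$ and $v(x_0)=0$, we have $|v|_q/\mathrm e\le\|v\|\le2|v|_q$. With Doob's inequality, this yields
$$\Big\|\max_j\Big\|\sum_{i\le j}X_i\Big\|\Big\|_p^2\le CL\sum_i\|X_i\|_p^2.\tag{17}$$

For fixed real $a$ and $c>1$, comparison with an integral gives $\sum_{l\le k}l^ac^{l^{4/5}}\asymp k^{a+1/5}c^{k^{4/5}}$. Hence (9) implies
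$$\epsilon_k\asymp k^{-1/5},\qquad\eta_k\asymp k^{8/5}\sqrt{L/t_k},\qquad\sum_{l\le k}l^a\sqrt{t_l}\asymp k^{a+1/5}\sqrt{t_k},\tag{18}$$
with constants independent of $L$. Also $\eta_k\le1/2$, $\eta_k\le2\eta_{k+1}$ and $t_{k+1}/t_k\to1$.

*Step 2: Pathwise estimates.* Define
$$d_k=\|V_k-V^*\|,\quad\rho_k=\|D_k-V_k\|,\quad e_k=D_k-T(V_k),\quad\omega_k=\widehat F_k(V_k)-T(V_k).$$
In period $k$, (10) gives $W_j=T(U_j)+e_k+\zeta_{k,j}$, where
$$\zeta_{k,j}=\sum_{i\le j}\big[(\widehat F_{k,i}-T)(U_i)-(\widehat F_{k,i}-T)(U_{i-1})\big].$$
Put $\zeta_k=\zeta_{k,J_k}$, $\zeta_k^*=\max_j\|\zeta_{k,j}\|$ and $E_k=\|e_k\|+\zeta_k^*$. By (11), $e_{k+1}=(1-\epsilon_k)e_k+\epsilon_k\omega_k+\zeta_k$. Therefore
$$t_ke_{k+1}=\sum_{l\le k}(N_l\omega_l+t_l\zeta_l).\tag{19}$$

We have $\|U_j-V^*\|\le\eta_kd_k+(1-\eta_k)(\|U_{j-1}-V^*\|+E_k)$. Induction on $j$ gives
$$d_{k+1}\le d_k+E_k/\eta_k.\tag{20}$$
This holds simultaneously for all solutions $V^*$ of (4).

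Write $J=J_k$, and define $U_{J+1}$ by the first formula in (10). Each frame average is nonexpansive, so $\|W_j-W_{j-1}\|\le\|U_j-U_{j-1}\|$. Since $U_1-U_0=(1-\eta_k)(D_k-V_k)$, we obtain
$$\|U_j-U_{j-1}\|\le(1-\eta_k)^j\rho_k,\qquad1\le j\le J+1.\tag{21}$$
Next, $(1-\eta_k)(W_J-U_J)=U_{J+1}-U_J+\eta_k(U_J-V_k)$ and $(1-\eta_k)^J\le\mathrm e^{-2}$. With (11), these give
$$\rho_{k+1}\le\mathrm e^{-2}\rho_k+2\eta_k(d_k+d_{k+1})+\epsilon_k(\|\omega_k\|+\|e_k\|).\tag{22}$$

*Step 3: Moments and part (b).* The point $U_j$ is determined before frame $j$ begins. Thus $\zeta_{k,j}$ is a martingale sum over slots, with terms of norm at most $2\rho_k/m_k$ by (21). The vector $\omega_k$ is a martingale sum with terms of norm at most $(2d_k+2B)/N_k$, because $\|Z\|\le\bar c+2\|V^*\|$. By (17),
$$\|\zeta_k^*\|_p\le Ck^{-3/2}\|\rho_k\|_p,\qquad\|\omega_k\|_p\le C\sqrt{L/N_k}\,(B+\|d_k\|_p).\tag{23}$$
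Here $\sqrt{L/N_k}=k^{-3/2}\eta_k/2$. Let
$$B_k=\max_{l\le k}\max\{B,\ \|d_l\|_p,\ \|\rho_l\|_p/(16\eta_l)\},$$
so that $B_1=B$. Equations (18), (19) and (23) give $\|e_{k+1}\|_p\le Ck^{-13/10}\eta_kB_k$. Since also $\|e_1\|\le2d_1$, for all $k$ we have
$$\|E_k\|_p+\|\omega_k\|_p\le Ck^{-13/10}\eta_kB_k.\tag{24}$$
Substitution into (20) and (22) yields
$$\|d_{k+1}\|_p\le(1+Ck^{-13/10})B_k,\qquad\frac{\|\rho_{k+1}\|_p}{\eta_{k+1}}\le(32\mathrm e^{-2}+8+Ck^{-13/10})B_k.$$
Because $32\mathrm e^{-2}+8<16$, we get $B_{k+1}\le(1+Ck^{-13/10})B_k$. Hence $B_k\le CB$. The residual $r_k=\|T(V_k)-V_k\|$ is at most $\rho_k+\|e_k\|$, so
$$\|d_k\|_p\le CB,\qquad\|r_k\|_p\le CB\eta_k.\tag{25}$$
Now (12) follows from (18), $k^{4/5}\le\log_2t_k$ and $t\le t_k$.

*Step 4: Part (a).* By (24) and (25), both $\sum_kE_k/\eta_k$ and $\sum_kr_k$ are finite almost surely. On this event, (20) shows that $V_k$ is bounded, and every cluster point solves (4). Applying (20) to one cluster point shows that the whole sequence converges to it.

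In period $k$, the variable $X(t)=g(t)+V_k(x(t+1))-T_{x(t)}(V_k)$ is a martingale difference with $|X(t)|\le\bar c+2\|V_k\|$. Its second moments are bounded by (25), so its time average tends to zero almost surely. Moreover,
$$g(t)-\theta=X(t)+\big[T_{x(t)}(V_k)-V_k(x(t))-\theta\big]+V_k(x(t))-V_k(x(t+1)).$$
Evaluating $T(V_k)-V_k$ at a maximizer and a minimizer of $V_k-V^*$ shows that $\theta$ lies between its smallest and largest entries. So the bracket is at most $r_k$ in absolute value. The last two terms telescope to at most $\|V_k\|$ per period, and there are $o(n)$ periods by time $n$. This proves (a).

*Step 5: Part (c).* Constants may now also depend on $I$ and on upper bounds for $B$, $\kappa$ and $1/r$. By (8), $d_k\le\kappa r_k(1+d_k/r)$. Hölder's inequality and (25) with exponent $2p$ give
$$\|d_k\|_p\le C\|r_k\|_{2p}\le C\eta_k.\tag{26}$$

Put $a_k=\sqrt{t_k}\,\|\rho_k\|_p$ and $A_k=\max_{l\le k}a_l$. The difference between $N_l\omega_l$ and the sum of $Z(t)$ over period $l$ is a martingale sum with terms of norm at most $2d_l$. Its $L^p$ norm is therefore at most $C\sqrt{N_l}\,\eta_l\le Cl^{3/2}$. By (18), (19) and (23),
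$$\sqrt{t_k}\,\|e_{k+1}-\bar Z_k\|_p\le Ck^{5/2}t_k^{-1/2}+Ck^{-13/10}A_k\le Ck^{-13/10}(1+A_k).\tag{27}$$
In particular, $\sqrt{t_k}\,\|e_k\|_p\le C(1+A_k)$. Also, $\sqrt{t_k}\,\epsilon_k\|\omega_k\|_p\le C\sqrt{\epsilon_k}$. By (26), the middle term of (22) has $L^p$ norm $O(\eta_k^2)$. Hence, for large $k$,
$$a_{k+1}\le\tfrac12a_k+Ck^{-1/10}(1+A_k).$$
Once $Ck^{-1/10}\le1/4$, this gives $A_{k+1}\le\max\{A_k,1\}$. So $A_k$ is bounded, and the same recursion gives $a_k=O(k^{-1/10})$.

The remainder in (13) is $(e_{k+1}-\bar Z_k)-(D_{k+1}-V_{k+1})$. We have shown that its $L^p$ norm is $O(k^{-1/10}t_k^{-1/2})$. Taking $p=20$ and applying the Borel–Cantelli lemma gives the almost sure statement. Since $p$ is arbitrary, (13) and the first inequality in (26) give
$$\|d_k\|_p=O(t_k^{-1/2}).\tag{28}$$
In a regular model, $V_k-T(V_k)=(\mathrm{Id}-P)(V_k-V^*)+O(d_k^2)$. This proves (14), with a remainder of the same order. Its constant depends in addition only on upper bounds for $b$ and $\|(\mathrm{Id}-P)^{-1}\|$.

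## APPENDIX C: PROOF OF THEOREM 2

Let $V=V^*+v$. Under the policy $a_V$, the mean of $G(t)$ in state $x$ is
$$\ell_x(V)=T_x(V)-T_x(V^*)-P^V_xv .$$
By (6) and (7), $(P_x-P_x^V)h\le b\|v+h\|^2$ for every $h$. Rescale $\pm h$ to have norm $\|v\|$, or let $h\to0$ if $v=0$. This gives
$$|(P_x-P^V_x)h|\le4b\|v\|\|h\|,\qquad0\le\ell_x(V)\le(P_x-P_x^V)v\le4b\|v\|^2.\tag{29}$$

*Part (a).* By (28) and (29), period $k$, or any part of it, contributes $O(\epsilon_k)$ to the sum in (5). Since $1-\epsilon_k=t_{k-1}/t_k$ and $\epsilon_k\to0$, we have $\sum_{l\le k}\epsilon_l\sim\log t_k$. The claim follows.

*Part (b).* Condition on the history at the start of period $k$. During the period, the state is a Markov chain with matrix $P^{V_k}$. Write $\ell=\ell(V_k)$, and solve $h-Ph=\ell-(\pi\ell)\mathbf 1$. Then $\|h\|\le Cd_k^2$ and
$$\ell-(\pi\ell)\mathbf 1=(h-P^{V_k}h)+(P^{V_k}-P)h .$$
Along the chain, the first term telescopes in expectation. The second is $O(d_k^3)$ in each slot by (29). Using (28), we obtain
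$$\mathbb E\sum_{t\text{ in period }k}G(t)=N_k\,\mathbb E[\pi\ell(V_k)]+O(t_k^{-1/2}).\tag{30}$$
These errors are summable over $k$.

For $0<\lambda<1$, (6) gives
$$\frac{T_x(V+\lambda v)-T_x(V)}{\lambda}\le P_x^Vv\le\frac{T_x(V)-T_x(V-\lambda v)}{\lambda}.$$
Insert the second-order expansion, let $v\to0$, and then let $\lambda\to0$. The result is $P^V_xv=P_xv-v^\top M_xv+o(\|v\|^2)$. Together with (29), this shows that for each $\varepsilon>0$,
$$\big|\ell_x(V)-\tfrac12v^\top M_xv\big|\le\varepsilon\|v\|^2+C_\varepsilon\|v\|^3\qquad\text{for all }v.\tag{31}$$
By (14), $t_k\,\mathbb E[(V_k-V^*)(V_k-V^*)^\top]\to\Sigma$. The main term of (30) is therefore $\epsilon_k(C^*+o(1))$. Summing over $k$ proves (b).

*Part (c).* Primes refer to $\nu'\in\mathcal P_\delta$. All estimates below are uniform in $\nu'$. The map $T'-T$ has norm $O(\delta)$ at $V^*$ and Lipschitz constant $O(\delta)$. For small $\delta$, the map
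$$v\mapsto(\mathrm{Id}-P)^{-1}\big[T'(V^*+v)-V^*-Pv\big]$$
is thus a contraction of a small ball into itself. Its fixed point gives a solution $V'=V^*+O(\delta)$ of the Bellman equation for $\nu'$.

Let $P'$ be the transition matrix of $a_{V'}$ under $\nu'$. Under $\nu$, this policy has the matrix $\nabla T(V')$ by (6). Hence $P'\to P$ as $\delta\to0$. The quantity
$$F_x(V',\xi)+p(x,\xi,a_{V'}(x,\xi))\,v-F_x(V'+v,\xi)\tag{32}$$
is nonnegative. Its $\nu$-mean is $O(\|v\|^2)$ by smoothness, and its $\nu'$-mean is at most $\mathrm e^\delta$ times as large. So (7) holds for all $\nu'$ with a common $b$.

The inequality $\|\bar P^m\|<1/4$ of Appendix A persists for $P'$. Hence $P'$ has one recurrent class, and $r$, $\kappa$ and the bound on $\|(\mathrm{Id}-P')^{-1}\|$ can be chosen uniformly. It follows that (14), (28) and (30) hold uniformly. Moreover, $\pi'\to\pi$ and $\Sigma'\to\Sigma$ as $\delta\to0$.

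Finally, the pointwise gap of $a_V$ relative to $V'$ is nonnegative. With $v=V-V'$ and $\delta$ small in terms of $\varepsilon$, continuity of $\nabla^2T$ gives
$$\ell'_x(V)\le\mathrm e^\delta\big[T_x(V)-T_x(V')-P^V_xv\big]\le\tfrac12v^\top M_xv+\varepsilon\|v\|^2+C_\varepsilon\|v\|^3 .$$
For $v$ bounded away from zero, we used that the bracket is at most $\|v\|$. The summation in (b) now bounds the upper limit in (c) by $C^*+O(\varepsilon)$. Taking $\nu'=\nu$ gives the reverse inequality.

## APPENDIX D: PROOF OF THEOREM 3

If $Z=0$ almost surely in $\mathcal X$, then $C^*=0$ and (5) suffices. Otherwise write $Z=\Gamma s(\xi)$, where $s$ is bounded and centered and has identity covariance. We use Euclidean and operator norms $|\cdot|$ in coordinates.

*Step 1: A family of input laws.* Let $d\nu_u=\exp(u^\top s-\Lambda(u))\,d\nu$, where $\Lambda$ is the normalizing function. Let $T^u$ be the corresponding operator.

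The argument for (32) shows that $T^u$ is differentiable at every $V$ near $V^*$. Its gradients are jointly continuous in $(u,V)$, because they are bounded and each of their limit points is a supergradient of the limiting concave function. The derivative in $u$ is also continuous, and equals $\mathbb E[Zs^\top]=\Gamma$ at $(0,V^*)$. The implicit function theorem gives a $C^1$ family of solutions $V_u$ with
$$V_0=V^*,\qquad\nabla V_u|_{u=0}=\Psi:=(\mathrm{Id}-P)^{-1}\Gamma,\qquad\Psi\Psi^\top=\Sigma .$$

Put $f(x)=\frac12\mathrm{tr}(M_x\Sigma)$, and solve $h-Ph=f-C^*\mathbf 1$. Fix $\varepsilon\in(0,1/2)$. Choose $\lambda>0$ and then $\alpha>0$ so small that the following hold on the cube $|u|_\infty\le\alpha$:

1. $\nu_u\in\mathcal P_\delta$ and $d\nu_u/d\nu\ge1-\varepsilon$.
2. $|\nabla^2\Lambda(u)-\mathrm{Id}|\le\varepsilon$ and $|\nabla V_u-\Psi|\le\varepsilon$.
3. $-\nabla^2T_x\succeq M_x-\varepsilon\,\mathrm{Id}$ on the convex hull of the points $V_u$.
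4. $T^u_x(V_u+\lambda h)-T^u_x(V_u)\ge\lambda(P_xh-\varepsilon)$ for all $x$.

Draw $u$ from the prior density $\varphi(u)\propto\prod_i(\alpha^2-u_i^2)^4$ on this cube. Below, $C$ is independent of $\varepsilon$, $\lambda$ and $\alpha$, while $C'$ may depend on them. Neither depends on time or on the scheduler.

Define $G(t)$ using $V_u$. By (5), the worst regret over $\mathcal P_\delta$ is at least $\sum_{t\le n}\mathbb E\,G(t)-C$, where the expectation includes the prior. We may assume that this sum is finite.

*Step 2: Posterior covariance.* Let $\mathbb E_t$ condition on the seed, the states up to $x(t)$, and the inputs before slot $t$. Neither the scheduler nor $p$ depends on $u$. Hence the posterior density is proportional to
$$\varphi(u)\exp\Big(u^\top\sum_{i<t}s(\xi(i))-(t-1)\Lambda(u)\Big).$$
Let $S$ be its logarithmic gradient. Put $Y_t=\mathbb E_t\,\mathrm{tr}(-\nabla^2\log\varphi)$, and note that $-\nabla^2\log\varphi\succeq0$ and $\mathbb EY_t\le C'$. The density vanishes to fourth order at the boundary, so integration by parts gives
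$$\mathbb E_tS=0,\qquad\mathbb E_t[V_uS^\top]=-\mathbb E_t\nabla V_u,\qquad\mathbb E_t[SS^\top]\preceq((1+\varepsilon)t+Y_t)\,\mathrm{Id}.$$
Let $\Omega_t$ be the posterior covariance of $V_u$. For a unit vector $y$, the Cauchy–Schwarz inequality and item 2 give
$$y^\top\Omega_ty\ge\frac{\big((|\Psi^\top y|-\varepsilon)^+\big)^2}{(1+\varepsilon)t+Y_t}.$$
Consequently,
$$t\,\Omega_t\succeq\Sigma-C(\varepsilon+Y_t/t)\,\mathrm{Id}.\tag{33}$$

By item 2, $V_u$ is a Lipschitz function of $\nabla\Lambda(u)$. Thus $\mathrm{tr}\,\Omega_t$ is at most $C$ times the total posterior variance of $\nabla\Lambda(u)$. The posterior mean estimates $\nabla\Lambda(u)$ at least as well in mean square as the sample mean of $s$. Hence
$$\mathbb E\,\mathrm{tr}\,\Omega_t\le C/t,\qquad t\ge2.\tag{34}$$

*Step 3: Loss in one slot.* Given the history, the action is a function of the new input, and this function does not depend on $u$. Let $\tilde g$ and $\tilde p$ be its mean cost and mean transition vector under the base law $\nu$. Write $x=x(t)$. Since $G(t)\ge0$, item 1 gives
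$$\mathbb E_tG(t)\ge(1-\varepsilon)\,\mathbb E_t[\tilde g+\tilde pV_u-T_x(V_u)]\ge(1-\varepsilon)\big[T_x(\mathbb E_tV_u)-\mathbb E_tT_x(V_u)\big].$$
By item 3, the last bracket is at least $\frac12\mathrm{tr}((M_x-\varepsilon\,\mathrm{Id})\Omega_t)$. Since $M_x\succeq0$, (33) and (34) yield
$$\mathbb E\,G(t)\ge\frac{\mathbb Ef(x(t))-C\varepsilon}{t}-\frac{C'}{t^2}.\tag{35}$$

*Step 4: State frequencies.* A scheduler might try to avoid the states where $f$ is large. To account for this, note that (3) gives
$$G(t)+\lambda p(t)h\ge F_x(V_u+\lambda h,\xi(t))-F_x(V_u,\xi(t)).$$
Take expectations, and use item 4 and the equation for $h$. This gives
$$\mathbb Ef(x(t))\ge C^*-\varepsilon+\mathbb E[h(x(t))-h(x(t+1))]-\mathbb E\,G(t)/\lambda .$$
Combining this with (35), for $t\ge\max\{2,1/(\lambda\varepsilon)\}$ we obtain
$$(1+\varepsilon)\,\mathbb E\,G(t)\ge\frac{C^*-C\varepsilon}{t}+\frac{\mathbb E[h(x(t))-h(x(t+1))]}{t}-\frac{C'}{t^2}.$$
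The middle terms have bounded partial sums, by summation by parts. Therefore
$$(1+\varepsilon)\sum_{t\le n}\mathbb E\,G(t)\ge(C^*-C\varepsilon)\log n-C'$$
for every scheduler. Let $n\to\infty$ and then $\varepsilon\to0$.

## APPENDIX E: PROOF OF THEOREM 4

We write $\mathbf 1_i$ for a coordinate vector.

*Part (a).* The action set is compact, and $g$ and $p$ are continuous in $w$. Thus Assumption 2 holds with $\bar c=N_Q\sum_ic_i$. Under any sequence of policies, the state with all buffers full is reached within $KN_Q$ slots with probability bounded below. The lazy chain can then remain there, so the model is accessible.

For a fixed action, the law of $(A,\sigma)$ does not depend on $Q$, and (2) is nondecreasing in $Q$. Hence $T_x(V)-\sum_ic_ix_i$ is nondecreasing in $x$ whenever $V$ is. By Appendix A, $V^*$ is the limit of $\bar T^j(0)$ in $\mathcal X$, so it is nondecreasing. Equation (4) then gives $V^*(x)-V^*(x-\mathbf 1_i)\ge c_i$ whenever $x_i>0$.

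*Part (b).* Take $P=P^{V^*}$, which has one recurrent class by (a). Fix $x$ and $v\ne0$ in $\mathcal X$. For every real array $z$, let $w(z)$ minimize $\phi_z(w)=z\cdot w+p(x,w)V^*$, extending the greedy rule. Let $w'$ be greedy for $V^*+v$, and put $\Delta=|w'-w(z)|_\infty$.

By Assumption 4, $w\mapsto p(x,w)v$ is Lipschitz for $|\cdot|_\infty$ with constant $\beta=C\|v\|$. Optimality of $w'$ gives
$$\phi_z(w')\le\phi_z(w(z))+\beta\Delta,\qquad0\le F_x(V^*,\xi)+p(x,w(z))v-F_x(V^*+v,\xi)\le\beta\Delta.\tag{36}$$

Suppose $w'_j-w_j(z)=\Delta$ for a coordinate $j$, and let $w^-=w(z-2\beta\mathbf 1_j)$. Then
$$\phi_z(w(z))-2\beta w^-_j\le\phi_z(w^-)-2\beta w_j^-\le\phi_z(w')-2\beta w'_j\le\phi_z(w(z))+\beta\Delta-2\beta w'_j .$$
So $w_j^-\ge w_j(z)+\Delta/2$. Symmetrically, $w'_j-w_j(z)=-\Delta$ implies $w_j(z+2\beta\mathbf 1_j)\le w_j(z)-\Delta/2$. Each $w_j(z)$ is nonincreasing in its own price $z_j$. Therefore
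$$\Delta\le2\sum_j\big[w_j(z-2\beta\mathbf 1_j)-w_j(z+2\beta\mathbf 1_j)\big].$$
The integral of the $j$-th bracket over $z_j\in\mathbb R$ is at most $4\beta\bar w$. The density bound gives $\mathbb E\Delta\le C\beta$. Taking expectations in (36) proves (7).

*Part (c).* Under Rayleigh fading, the tail $s\mapsto\Pr[z_{i,l}\ge s]$ equals $1-\mathrm e^{-c/s}$ for $s>0$, for some $c>0$, and equals $1$ for $s\le0$. It is $C^\infty$ with bounded derivatives. In particular, (b) applies.

Fix $x$. For the users with $x_i>0$, put $d_i=(\tau/\bar N_i)(V(x)-V(x-\mathbf 1_i))$. These numbers are positive near $V^*$ by (a). The function $T_x(V)$ is an affine function of $V$ minus $\sum_l\Phi_l(d)$, where
$$\Phi_l(d)=\mathbb E\max_i\psi(d_i,z_{i,l}),\qquad\psi(d,z)=\max_{0\le w\le\bar w}\{d\log(1+w)-zw\}.$$
For $y>0$, the inequality $\psi(d,z)\le y$ is equivalent to
$$z\ge\chi(y,d):=\max_{0<w\le\bar w}\frac{d\log(1+w)-y}{w}.$$
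By independence,
$$\Phi_l(d)=\int_0^\infty\Big(1-\prod_i\Pr[z_{i,l}\ge\chi(y,d_i)]\Big)\,dy.\tag{37}$$

Let $q(w)=\log(1+w)-w/(1+w)$, so that $q'(w)=w/(1+w)^2$. The maximizer in $\chi$ is $w^*=\min\{q^{-1}(y/d),\bar w\}$, and $\partial_d\chi=\log(1+w^*)/w^*$. For $y/d<q(\bar w)$, we have $d\,\partial_dw^*=-q(w^*)/q'(w^*)$, which is bounded. For $y/d>q(\bar w)$, this derivative is zero.

It follows that the integrand of (37) has a gradient in $d$ that is locally bounded and locally Lipschitz, uniformly in $y$. For each $d$, the integrand is $C^2$ near $d$ for all but finitely many $y$. It vanishes for $y\ge\max_id_i\log(1+\bar w)$. By dominated convergence, $\Phi_l$ is $C^2$, so the model is smooth.

It remains to show that $C^*>0$. At $V^*$, consider the event
$$\mathcal E_i=\{d_i/(1+\bar w)<z_{i,l}<d_i,\ \ z_{j,l}>d_j\text{ for all other nonempty queues }j\}.$$
It has positive probability, and on it user $i$ is served. Since arrivals also have positive probability, $P$ is irreducible and $\pi>0$.

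On $\mathcal E_i$, the function $\max_j\psi(d_j,z_{j,l})$ locally equals $d_i\log(d_i/z_{i,l})-d_i+z_{i,l}$. This function of $d$ is convex for every $z$, and the events $\mathcal E_i$ are disjoint. Fatou's lemma for second differences gives
$$\nabla^2\Phi_l\succeq\mathrm{diag}\big(\Pr[\mathcal E_i]/d_i\big)\succ0 .$$
Hence $\sum_x\pi_x\,v^\top M_xv=0$ forces all increments of $v$ to vanish. So $\sum_x\pi_xM_x$ is positive definite on $\mathcal X$. Finally, $Z_x=0$ at the empty state, while $Z_x$ is nonconstant at $x=\mathbf 1_1$. Thus $\Sigma\ne0$, and (15) gives $C^*>0$.
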